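# The Value of Delayed Information in Admission Control to a Queue: Exact Decay Rates and Expiry Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider admission control of Bernoulli arrivals to a geometric server whose queue length is observed $d$ periods late, under the time-average criterion with linear holding costs. We ask how much such observations save relative to the best policy that observes nothing, assuming that the rejection cost $\nu$ is high enough for that policy to admit some jobs. For an infinite buffer we find the exact exponential rate at which the saving decays in $d$. It is the Chernoff exponent of the queue when $\nu$ is a marginal productivity index of the unobserved problem, and a strictly larger explicit exponent otherwise. These indices form an uncountable closed set of Hausdorff dimension zero. For each $\nu$ outside this set and every sufficiently large finite buffer $I$, the saving is exactly zero from some delay on, and a periodic gate is then optimal. That delay is $I/m+\mathcal O(\sqrt{I\log I})$, where $m$ is the rate at which the queue drains under the periodic gate.

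**Key words:** admission control, delayed information, value of information, marginal productivity index, open-loop control, bracket sequences

## 1 Introduction

This paper asks how long an observation of a queue remains useful to the gatekeeper who controls admission to it. Jacko and Niño-Mora (2008) solve the problem with a one-period delay by means of marginal productivity indices (MPI), and point to larger delays as an extension. They also note, in their subsection 4.5, that the observation can be ignored when the server has no waiting room.

With a waiting room, one might expect an observation of any age to retain some value, since it remains correlated with the present state. We determine how fast this value decays, and show that with a large finite buffer it typically vanishes altogether at a finite delay.

### 1.1 Model Description

Let $A_t$ and $S_t$, $t\in\mathbb Z$, be independent Bernoulli variables with means $0<\lambda\le1$ and $0<\mu<1$. They indicate an arrival and a potential service completion in period $t$. The buffer holds $I\le\infty$ jobs. We write $u_t=1$ if the gate is open and $u_t=0$ if it is shut. The queue length starts at $X_0=0$ and obeys

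$$X_{t+1}=\big(\min\{X_t+u_tA_t,\,I\}-S_t\big)^+. \tag{1}$$

A policy belongs to $\Pi_d$, $d\ge1$, if each $u_t$ is a function of $(X_s)_{0\le s\le t-d}$ and of an independent random seed. It is *blind*, and belongs to $\Pi_\infty$, if it uses the seed only. The case $d=1$ is the single-queue model of Jacko and Niño-Mora (2008).

### 1.2 Performance Objective

Holding a job costs one unit per period, and losing a job, by rejection or overflow, costs $\nu\ge0$. With $c(x,u):=x+\nu\lambda u\mathbf 1\{x=I\}$, the time-average cost of a policy is

$$J(\pi):=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t=0}^{T-1}\big[c(X_t,u_t)+\nu\lambda(1-u_t)\big].$$

Let $J_d:=\inf_{\pi\in\Pi_d}J(\pi)$. The *value of information* and the *expiry delay* are

$$V_d:=J_\infty-J_d,\qquad d^*(I):=\inf\{d\ge 1:V_d=0\}.$$

Clearly $V_d$ is nonnegative and nonincreasing in $d$.

### 1.3 Blind Policies

We call a sequence of actions a *word*. The *bracket word* of density $p\in[0,1]$ and phase $\phi$ is

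$$w_t=\lfloor(t+1)p+\phi\rfloor-\lfloor tp+\phi\rfloor .$$

Let $L(p)$ be the time-average queue length it produces when $I=\infty$ and $\phi$ is uniform on $[0,1)$. Put

$$G(p):=L(p)+\nu\lambda(1-p),\qquad \mathcal P:=\{p\in[0,1]:\lambda p<\mu\}.$$

The function $L$ is convex and describes the tradeoff between holding costs and rejections. Its one-sided slopes, divided by $\lambda$, are marginal holding costs per admitted job, so we regard them as the MPI of the blind problem. They form the *index set*

$$\mathcal C:=\{L'(p+)/\lambda:p\in\mathcal P,\ p<1\}\cup\{L'(p-)/\lambda:p\in\mathcal P,\ p>0\}.$$

The optimality of bracket words among blind policies goes back to Hajek (1985); see also Altman, Gaujal and Hordijk (2003). Gaujal, Hyon and Jean-Marie (2006) observed numerically, in a routing model, a fractal dependence of the optimal density on the parameters. Such locking at rational densities is classical for lattice ground states (Bak and Bruinsma, 1982).

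For a fixed delay, the threshold structure of optimal policies was studied by Altman and Nain (1992), Altman and Stidham (1995), and Kuri and Kumar (1997). The closest work on large delays concerns lost-sales inventories, of which our model with $\lambda=1$ and $I=\infty$ is a version with binary orders. For divisible orders, Xin and Goldberg (2016) proved that the optimality gap of constant orders decays at least at a Chernoff exponent, and conjectured that this rate is exact under mild assumptions. Bai, Chen, Li and Stolyar (2023) proved asymptotic optimality of bracket policies for indivisible products. These results bound the gap from above only.

### 1.4 Contributions

The smallest element of $\mathcal C$ is $\nu_0:=(1-\mu)/\mu$, the index of the empty queue in Jacko and Niño-Mora (2008). For $\nu\le\nu_0$ the optimal density is zero. For $\nu>\nu_0$ we show the following:

(i) if $I=\infty$ and $\nu\in\mathcal C$, then $V_d$ decays exactly at the Chernoff exponent;

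(ii) if $I=\infty$ and $\nu\notin\mathcal C$, then $V_d$ decays at a strictly larger exponent, which we identify;

(iii) if $\nu\notin\mathcal C$ and $I$ is finite and large, then $d^*(I)$ equals, to first order, the time needed to drain a full buffer.

Since $\mathcal C$ has Hausdorff dimension zero, (ii) and (iii) describe the typical case.

## 2 Random Walk Formulation

In this section we express the queue length through a random walk and through a convex function of the past actions.

### 2.1 Restarted Queues

For a word $u$, let

$$N_t(k):=\sum_{s=t-k}^{t-1}u_s,\qquad W_t(k):=\sum_{s=t-k}^{t-1}(u_sA_s-S_s).$$

Let $X_t^{[n]}$ be the state at epoch $t$ of a copy of (1) started empty at epoch $t-n$. All copies use the same $u$, $A$ and $S$.

**Lemma 1.**

*(i) Copies started at epoch $t-n$ from $x$ and from $0$ differ at epoch $t$ by an amount between $0$ and $x\mathbf 1\{x+W_t(n)\ge1\}$.*

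*(ii) $0\le X_t^{[n]}-X_t^{[n-1]}\le\mathbf 1\{W_t(n)\ge1\}$.*

*(iii) $X_t^{[n]}\le\max_{0\le k\le n}W_t(k)$, with equality if $n<I$.*

*Proof.* (i) The map (1) is nondecreasing and 1-Lipschitz in the state. If the upper copy visits $0$ during $(t-n,t]$, the copies merge. Otherwise it wastes no service, so its final state lies between $1$ and $x+W_t(n)$.

(ii) The two copies differ by $0$ or $1$ at epoch $t-n+1$, and the same argument applies.

(iii) For $I=\infty$, equality follows by iterating (1). A finite buffer can only lower the state, and is not reached if $n<I$. □

Define

$$\Lambda_p(\vartheta):=p\log(1-\lambda+\lambda e^{\vartheta})+\log(1-\mu+\mu e^{-\vartheta}),\qquad m(p):=\mu-\lambda p.$$

A bracket word of density $p$ has $|N_t(k)-kp|\le1$. Hence, for $\vartheta\ge0$,

$$\big|\log\mathbb E e^{\vartheta W_t(k)}-k\Lambda_p(\vartheta)\big|\le\vartheta,\qquad \mathbb P[W_t(k)\ge1]\le e^{k\Lambda_p(\vartheta)}. \tag{2}$$

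Suppose also that $p\in\mathcal P$. Then $X_t^{[\infty]}:=\lim_nX_t^{[n]}$ is finite and obeys (1). The maximal inequality for the martingale $e^{\vartheta W_t(k)}/\mathbb Ee^{\vartheta W_t(k)}$, $k\geq 0$, gives

$$\mathbb P[X_t^{[\infty]}\ge x]\le e^{\vartheta(1-x)}\quad\text{if }\vartheta>0\text{ and }\Lambda_p(\vartheta)\le0. \tag{3}$$

Consider two copies started from $x$ and from $0$ under this word. By Lemma 1(i) and Hoeffding's inequality, their expected difference after $k$ periods, summed over $k\ge d$, is at most

$$\Psi_d(x):=x\sum_{k\ge d}\exp\Big(-\frac{((mk-x)^+)^2}{k}\Big)\le Cx^2, \tag{4}$$

where $m=m(p)$. The constant $C$ does not depend on $d$, because each term with $k\ge2x/m$ is at most $e^{-m^2k/4}$.

### 2.2 Convex Extension

Let $Z$ be a two-sided random walk with $Z(0)=0$ and Bernoulli($\lambda$) increments $Y_j=Z(j)-Z(j-1)$. Let $Q$ be an independent walk with $Q_0=0$ and Bernoulli($\mu$) increments. For $v=(v_0,\dots,v_n)\in\mathbb Z^{n+1}$ and $x\in\mathbb R^{n+1}$, define

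$$f_n(v):=\mathbb E\max_{0\le k\le n}\big[Z(v_k)-Z(v_0)-Q_k\big],\qquad F_n(x):=\int_0^1f_n(\lfloor x+\phi\mathbf 1\rfloor)\,d\phi .$$

Write $N_t:=(N_t(0),\dots,N_t(n))$ and $\mathbf k:=(0,1,\dots,n)$. By Lemma 1(iii), a fixed word has $\mathbb EX_t^{[n]}=f_n(N_t)$ when $n<I$. Averaging over the phase of a bracket word gives

$$L_n(p):=F_n(p\mathbf k)\uparrow L(p).$$

We put $G_n(p):=L_n(p)+\nu\lambda(1-p)$.

A *cell* is a connected component of the set of points $x$ with $x_k-x_l\notin\mathbb Z$ for all $k\neq l$. Part (i) below is an instance of the convex extension of Hajek (1985); see also Murota (2003).

**Lemma 2.**

*(i) $F_n$ is convex, extends $f_n$, and is affine on each cell. In particular, $L_n$ is affine between consecutive fractions with denominators at most $n$.*

*(ii) Let $x$ lie in a cell and let $v:=\lfloor x-x_0\mathbf 1\rfloor\ge0$. Then*

$$\frac{\partial F_n}{\partial x_0}(x)=-\lambda\,\mathbb P[R(v)\ge0],\qquad R(v):=\max_{1\le k\le n}[Z(v_k)-Q_k].$$

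*Proof.* (i) A maximum of nondecreasing functions of single coordinates is submodular, and $\mathbb EZ(v_0)$ is linear. So $f_n$ is submodular. It is also invariant under adding $\mathbf 1$. Therefore $F_n$ is continuous, submodular, and invariant under adding real multiples of $\mathbf 1$.

A mollification of $F_n$ has a Hessian with nonpositive off-diagonal entries and zero row sums. Such a matrix is positive semidefinite, so $F_n$ is convex. On a cell, the integrand takes fixed values on sets of phases whose lengths are affine in $x$.

(ii) The integrand has period one in $\phi$. Raising $x_0$ slightly affects it only for $\phi$ just below $-x_0$ modulo one. With $\mathbf e_k$ denoting the unit vectors, the derivative is therefore

$$f_n(v)-f_n(v-\mathbf e_0)=\mathbb ER(v)^+-\mathbb E(R(v)+Y_0)^+,$$

and $Y_0$ is independent of $R(v)$. □

## 3 Indexation of the Blind Problem

In this section $I=\infty$, and we set $L'(0-):=-\infty$ and $L'(1+):=\infty$. The proof of (iv) adapts the convexity argument of Xin and Goldberg (2016).

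**Proposition 1.**

*(i) $L$ is convex, and finite exactly on $\mathcal P$. For each rational $p_1\in\mathcal P$ and large $n$, the function $L-L_n$ is $\varepsilon_n$-Lipschitz on $[0,p_1]$, where $\varepsilon_n\to0$ exponentially fast.*

*(ii) In $\mathcal P\cap(0,1)$, $L$ is differentiable exactly at the irrational points. The function $G$ has a unique minimizer $p(\nu)\in\mathcal P$.*

*(iii) $\mathcal C$ is closed and uncountable, has Hausdorff dimension zero, and has least element $\nu_0$. We have $p(\nu)>0$ if and only if $\nu>\nu_0$. If $\nu\notin\mathcal C$, then $p=p(\nu)$ is rational and $L'(p-)<\nu\lambda<L'(p+)$.*

*(iv) $J_\infty=G(p(\nu))$, and $V_d\le L(p_d)-L_d(p_d)$ for some sequence $p_d\to p(\nu)$.*

*Proof.* (i) Convexity passes to the limit. If $\lambda p\ge\mu$, then $\mathbb EW_t(k)^+\to\infty$ by the central limit theorem, so $L(p)=\infty$.

On $[0,p_1]$, Lemma 1(ii) and (2) give $0\le L_k-L_{k-1}\le e^{-c_1k}$ for some $c_1>0$. This difference is affine between consecutive fractions with denominators at most $k$, and these are at least $k^{-2}$ apart. Once $n$ exceeds the denominator of $p_1$, we may take $\varepsilon_n:=\sum_{k>n}k^2e^{-c_1k}$.

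(ii) By (i), $L_n'(p\pm)\to L'(p\pm)$. At an irrational point each $L_n$ is differentiable. At a rational point, Lemma A1 bounds $L_n'(p+)-L_n'(p-)$ away from zero uniformly in large $n$. Hence $L$ is affine on no interval, and is strictly convex on $\mathcal P$. A minimizer exists because $G=\sup_nG_n$ is lower semicontinuous on $[0,1]$.

(iii) The minimizer is characterized by $L'(p-)\le\nu\lambda\le L'(p+)$. So the complement of $\mathcal C$ is the union of the open intervals $(L'(p-)/\lambda,L'(p+)/\lambda)$ over rational $p\in\mathcal P$. Distinct irrational densities give distinct indices.

The slopes of $L$ on $[0,p_1]$ lie within $\varepsilon_n$ of the at most $n^2$ slopes of $L_n$. Since $n^2\varepsilon_n^s\to0$ for every $s>0$, the dimension is zero. Finally, $L_n(p)=p\lambda\sum_{k=1}^n(1-\mu)^k$ for $p\le1/n$, so $L'(0+)=\lambda\nu_0$.

(iv) Under a policy in $\Pi_d$, the actions in $[t-d,t)$ are independent of the arrivals and services in that window. Thus $\mathbb EX_t\ge\mathbb Ef_d(N_t)$ for $t\ge d$. The average of $N_t$ over $d\le t<T$ is $\bar p\mathbf k+\mathcal O(1/T)$, where $\bar p$ is the fraction of open periods. Jensen's inequality gives $J_d\ge G_d(p_d)$, where $p_d$ minimizes $G_d$ on $[0,1]$.

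Any limit point $\hat p$ of $(p_d)$ satisfies $G_n(\hat p)\le\min G$ for every $n$. Hence $p_d\to p(\nu)$ and $G_d(p_d)\to\min G$. It follows that $J_\infty\ge\min G$, and a bracket word attains this bound. Lastly, $V_d\le G(p_d)-G_d(p_d)$. □

## 4 Results

We now state the main results, whose proofs rest on the analysis in the two appendices. Fix $\nu>\nu_0$, and write $p:=p(\nu)$ and $m:=m(p)$. The function $\Lambda_p$ is strictly convex, has $\Lambda_p(0)=0$ and $\Lambda_p'(0)=-m$, and tends to infinity with $\vartheta$. Let $\theta$ be its positive root and $\theta_0$ its minimizer, and put

$$\alpha:=-\Lambda_p(\theta_0),\qquad z_d:=\sqrt{d\log d}.$$

Thus $\alpha$ is the Chernoff exponent. Implicit constants may depend on $\lambda$, $\mu$ and $\nu$.

### 4.1 Server with an Infinite Buffer

**Theorem 1.** *Let $I=\infty$ and $\nu>\nu_0$. As $d\to\infty$:*

*(i) if $\nu\in\mathcal C$, then $\log V_d=-\alpha d+o(d)$;*

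*(ii) if $\nu\notin\mathcal C$, then $\log V_d=-\theta md+\mathcal O(\sqrt{d\log d})$.*

*Moreover, $0<\alpha<\theta m$.*

*Proof.* (i) Proposition 1(iv), Lemma 1(ii) and (2) give

$$V_d\le\sum_{k>d}e^{k\Lambda_{p_d}(\theta_0)}=e^{-\alpha d+o(d)}.$$

Proposition B2 supplies the matching lower bound.

(ii) Proposition A1 and (3), applied with $\vartheta=\theta$, give $V_d\le Cd^2e^{-\theta(md-3z_d)}$. Proposition B1(i) supplies the lower bound.

Finally, strict convexity gives $0<\alpha<m\theta_0<m\theta$. □

### 4.2 Server with a Finite Buffer

Here $\mathcal C$, $p$ and $m$ remain those of the infinite-buffer problem.

**Theorem 2.** *Let $\nu>\nu_0$ and $\nu\notin\mathcal C$. For all sufficiently large finite $I$:*

*(i) the periodic bracket word of density $p$ is an optimal blind policy;*

*(ii) the expiry delay is finite, and*

$$d^*(I)=\frac{I}{\mu-\lambda p}+\mathcal O\big(\sqrt{I\log I}\big).$$

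*Hence this word is optimal in $\Pi_d$ if and only if $d\ge d^*(I)$.*

*Proof.* (i) Let $w$ be the word, and let $d^+$ be the least $d$ with $I\le md-3z_d$. For large $I$, Proposition A1 gives $J_{d^+}\ge J(w)$. Since $J(w)\ge J_\infty\ge J_{d^+}$, all three are equal.

(ii) Let $d^-$ be the largest $d$ with $I\ge md+5z_d$. Proposition B1(ii) gives $J_{d^-}<J(w)$. So $d^-<d^*(I)\le d^+$, and both bounds are $I/m+\mathcal O(\sqrt{I\log I})$. □

### 4.3 Further Remarks

When $\nu\notin\mathcal C$, each departure from the periodic gate has a fixed price. Only a report of roughly $md$ jobs or more, which will not have drained within $d$ periods, justifies paying it. Such a report has probability about $e^{-\theta md}$, and cannot occur if the buffer is too small. When $\nu\in\mathcal C$, some departures are almost free, and even the report of an empty queue can be put to use.

For example, let $\lambda<\mu$. Then $\mathcal C$ has a largest element $\bar\nu$, and $p(\nu)=1$ for all $\nu\ge\bar\nu$. Although the blind policy is the same throughout this range, the exponent in Theorem 1 is

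$$-2\log\Big(\sqrt{\lambda\mu}+\sqrt{(1-\lambda)(1-\mu)}\Big)\ \text{ at }\nu=\bar\nu,\qquad(\mu-\lambda)\log\frac{\mu(1-\lambda)}{\lambda(1-\mu)}\ \text{ for }\nu>\bar\nu .$$

For $\lambda=1/3$ and $\mu=2/3$, these values are about $0.118$ and $0.462$.

## 5 Conclusions

The MPI of the blind problem determine how fast delayed information loses its value. For $\nu>\nu_0$ and an infinite buffer, the Chernoff exponent is exact on the index set and nowhere else. Off that set, and with a large finite buffer, information expires at about the time it takes to drain the buffer.

We have not settled the finite-buffer problem for $\nu\in\mathcal C$, and our constants are not uniform as $\nu$ approaches $\mathcal C$. Nonlinear holding costs and routing to parallel queues are also left open.

## References

Altman, E., Gaujal, B., and Hordijk, A. (2003). *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*. Lecture Notes in Mathematics 1829. Springer.

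Altman, E. and Nain, P. (1992). Closed-loop control with delayed information. *Performance Evaluation Review*, 20(1):193–204.

Altman, E. and Stidham, S. (1995). Optimality of monotonic policies for two-action Markovian decision processes, with applications to control of queues with delayed information. *Queueing Systems*, 21:267–291.

Bai, X., Chen, X., Li, M., and Stolyar, A. (2023). Asymptotic optimality of open-loop policies in lost-sales inventory models with stochastic lead times. Working paper.

Bak, P. and Bruinsma, R. (1982). One-dimensional Ising model and the complete devil's staircase. *Physical Review Letters*, 49:249–251.

Gaujal, B., Hyon, E., and Jean-Marie, A. (2006). Optimal routing in two parallel queues with exponential service times. *Discrete Event Dynamic Systems*, 16:71–107.

Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research*, 10(4):543–556.

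Jacko, P. and Niño-Mora, J. (2008). Marginal productivity index policies for problems of admission control and routing to parallel queues with delay. Working Paper 08-72, Universidad Carlos III de Madrid.

Kuri, J. and Kumar, A. (1997). On the optimal control of arrivals to a single queue with arbitrary feedback delay. *Queueing Systems*, 27:1–16.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Xin, L. and Goldberg, D. A. (2016). Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 64(6):1556–1565.

## A Upper Bounds on the Value of Information: Analysis of Defects

We show that departures from the periodic word have a fixed price, as in the Peierls condition of statistical mechanics. We then compare that price with what a delayed observation can earn.

### A.1 Preliminaries

For $p=a/q\in(0,1)$ in lowest terms, let the integers $r\in\{1,\dots,q-1\}$ and $b$ satisfy $ra+1=qb$. The next lemma uses only section 2.

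**Lemma A1.** *Let $p=a/q\in\mathcal P\cap(0,1)$. There is $\kappa>0$ such that, for every $n\ge q$, there are affine functions $\ell_0,\ell_1,\ell_2\le F_n$ and numbers $\kappa_1,\kappa_2\ge\kappa$ with $\ell_0(p\mathbf k)=\ell_1(p\mathbf k)=L_n(p)$ and*

$$\ell_0(x)-\ell_1(x)=\kappa_1(a-x_q+x_0),\qquad \ell_2(x)-\ell_1(x)=\kappa_2(x_r-x_0-b).$$

*In particular, $L_n'(p+)-L_n'(p-)\ge q\kappa$.*

*Proof.* Choose distinct $\eta_1,\dots,\eta_n\in(0,1/q)$ with $\eta_q$ smallest and $\eta_r$ largest. Fix $x_k=kp+\eta_k$ for $k\ge1$, and put $v:=\lfloor p\mathbf k\rfloor$. As $x_0$ decreases, $x$ passes through three consecutive cells:

- for $x_0$ just above $\eta_q$, we have $\lfloor x-x_0\mathbf 1\rfloor=v-\mathbf e_q$;
- for $\eta_r-1/q<x_0<\eta_q$, we have $\lfloor x-x_0\mathbf 1\rfloor=v$;
- for $x_0$ just below $\eta_r-1/q$, we have $\lfloor x-x_0\mathbf 1\rfloor=v+\mathbf e_r$.

Let $\ell_0,\ell_1,\ell_2$ be the affine pieces of $F_n$ on these cells. They minorize $F_n$ by convexity. The first two cells have $p\mathbf k$ in their closures, as is seen by taking $0\le x_0<1/q$ and scaling $(x_0,\eta)$ to zero.

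The separating hyperplanes are $x_q-x_0=a$ and $x_r-x_0=b$. Continuity and Lemma 2(ii) therefore give the stated differences, with

$$\kappa_1=\lambda\mathbb P[R(v)\ge0>R(v-\mathbf e_q)],\qquad\kappa_2=\lambda\mathbb P[R(v+\mathbf e_r)\ge0>R(v)].$$

To bound these, let $i\in\{q,r\}$ and $j:=\lceil ip\rceil=\lfloor(i-1)p\rfloor+1$. Consider two independent events, neither of which depends on $n$:

- $Y_1=\dots=Y_j=1$, $\ Q_k=\lfloor kp\rfloor+1$ for $1\le k<i$, and $Q_i=j$;
- $Z(j+\lfloor lp\rfloor)-Z(j)<Q_{i+l}-Q_i$ for all $l\ge1$.

The first has positive probability. For the second, $\lambda p<\mu$ and the strong law give an $l_0$ such that the inequalities for all $l>l_0$ hold with positive probability. Setting the $l_0$ increments of $Q$ after $i$ equal to one preserves them. It also secures the remaining ones, because $\lfloor lp\rfloor<l$.

On both events, $Z(v_k)-Q_k<0$ for all $k\ge1$ other than $i$; for $k>i$ we use $v_k\le j+\lfloor(k-i)p\rfloor$. Also $Z(j)-Q_i=0$ and $Z(j-1)-Q_i=-1$. This bounds $\kappa_1$ (for $i=q$) and $\kappa_2$ (for $i=r$) from below, uniformly in $n$.

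Along the direction $\mathbf k$, the functions $\ell_0$ and $\ell_1$ give support lines of $L_n$ at $p$ whose slopes differ by $q\kappa_1$. □

### A.2 Positivity of the Cost of Defects

In the rest of this appendix $\nu>\nu_0$, $\nu\notin\mathcal C$, and $p=p(\nu)=a/q$ in lowest terms. The bracket words of density $p$ are the words $w^j$ with phases $j/q$, $0\le j<q$. They are the $q$ distinct shifts of one $q$-periodic word $w$.

A word $u$ has a *defect* at epoch $t$, written $D_t=1$, if

$$N_t(q)\ne a\quad\text{or}\quad N_t(r)>b.$$

Otherwise $D_t=0$. For $p=1$, the second condition is omitted.

**Lemma A2.**

*(i) If $t\ge s+q-1$ and $D_s=\dots=D_t=0$, then $u$ agrees on $[s-q,t)$ with exactly one $w^j$.*

*(ii) There is $\delta>0$ such that, for all sufficiently large $n$, all words $u$ and all $T$,*

$$\Phi:=\sum_{t=0}^{T-1}\big[f_n(N_t)+\nu\lambda(1-u_t)-G_n(p)\big]\ge\delta\sum_{t=0}^{T-1}D_t-C_n,$$

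*where $C_n$ depends on neither $u$ nor $T$.*

*Proof.* (i) The case $p=1$ is trivial. Otherwise choose integers $U_\tau$ with $U_{\tau+1}-U_\tau=u_\tau$. The sequence $y_\tau:=qU_\tau-a\tau$ is $q$-periodic on $[s-q,t]$.

For $s\le\tau<s+q$, the differences $y_\tau-y_{\tau-r}=1+q(N_\tau(r)-b)$ lie in $\{1,1-q,1-2q,\dots\}$ and sum to zero. So one of them equals $1-q$ and the others equal $1$. Since $r$ generates $\mathbb Z/q\mathbb Z$, the values of $y$ are $q$ consecutive integers $j-q+1,\dots,j$. This means $U_\tau=\lfloor(a\tau+j)/q\rfloor$. Uniqueness holds because $q$ consecutive letters determine a $q$-periodic word.

(ii) Let $E:=\sum_{t=0}^{T-1}(u_t-p)$. Suppose that $\ell$ is affine, has $\ell(p\mathbf k)=L_n(p)$, and has slope $\sigma$ along $\mathbf k$. Then

$$\sum_{t=0}^{T-1}\ell(N_t)=TL_n(p)+\sigma E+\mathcal O_n(1). \tag{5}$$

Apply this to the affine pieces of $F_n$ at $(p\pm\epsilon)\mathbf k$ for small $\epsilon$. Their slopes are $L_n'(p\pm)$. By Proposition 1(i) and (iii), there is $\gamma>0$ such that, for all large $n$,

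$$\Phi\ge\gamma|E|-\mathcal O_n(1). \tag{6}$$

If $p=1$, then $E\le0$, only the left piece is needed, and (6) is the claim.

If $p<1$, average the bounds $F_n\ge\max\{\ell_0,\ell_1\}$ and $F_n\ge\max\{\ell_1,\ell_2\}$ to get

$$f_n(N_t)\ge\tfrac14(\ell_0+3\ell_1)(N_t)+\tfrac\kappa4D_t .$$

The slope of this affine function lies in $[L_n'(p-),L_n'(p+)]$. It is thus within a constant $\gamma'$ of $\nu\lambda$, uniformly in $n$. By (5),

$$\Phi\ge\frac\kappa4\sum_{t=0}^{T-1}D_t-\gamma'|E|-\mathcal O_n(1).$$

Adding $\gamma'/\gamma$ times (6) proves the claim with $\delta=\kappa/(4+4\gamma'/\gamma)$. □

### A.3 Comparison with the Periodic Word

Write $X_t^{j,[n]}$ for the restarted queues under $w^j$ with buffer $I$, and put $X^j_t:=X_t^{j,[\infty]}$.

**Proposition A1.** *There are constants $n_0$, $d_0$ and $C$ such that, for $n_0<I\le\infty$ and $d\ge d_0$,*

$$J_d\ge J(w)-C\sum_{j=0}^{q-1}\mathbb E\big[(X_0^j)^2\,\mathbf 1\{X_0^j>md-3z_d\}\big].$$

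*Proof.* Fix a policy in $\Pi_d$, and let $u$ be its realized word, with $u_t=0$ for $t<0$. Let $\mathcal F_s$ be generated by the seed and $(A_k,S_k)_{k<s}$, so that $u_t$ is $\mathcal F_{t-d}$-measurable. Put $K:=1+\nu\lambda$. Take $n_0\ge q$ large enough for Lemma A2(ii), to be fixed below, and let $d\ge n_0$. We proceed in four steps.

(i) *Splitting the cost.* Let

$$\Delta_n(t):=c(X_t^{[n]},u_t)-c(X_t^{[n-1]},u_t),\qquad\text{so that}\quad 0\le\Delta_n(t)\le K\big(X_t^{[n]}-X_t^{[n-1]}\big).$$

Define $\Delta_n^j(t)$ likewise under $w^j$. The average $\bar\Delta_n$ of $\mathbb E\Delta_n^j(t)$ over $q$ consecutive epochs does not depend on $j$. By Lemma 1 and (2),

$$\bar\Delta_n\le Ke^{-\alpha n},\qquad J(w)=G_{n_0}(p)+\sum_{n>n_0}\bar\Delta_n. \tag{7}$$

Fix $M>n_0$. For $t\ge M$ we have $X_t\ge X_t^{[M]}$, and $X_t^{[n_0]}\le n_0<I$. Hence

$$c(X_t,u_t)\ge X_t^{[n_0]}+\sum_{n=n_0+1}^M\Delta_n(t). \tag{8}$$

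Since $d\ge n_0$, we have $\mathbb EX_t^{[n_0]}=\mathbb Ef_{n_0}(N_t)$, so Lemma A2(ii) applies to the first term.

For the other terms, put $s:=q\lfloor(t-n)/q\rfloor$, and let $H_s^j$ be the event that $u=w^j$ on $[s-q,s)$. Then

$$\Delta_n(t)\ge\sum_j\mathbf 1\{H_s^j\}\Delta_n^j(t)-\sum_j\sum_{\tau=s}^{t+1}D_\tau\Delta_n^j(t). \tag{9}$$

Indeed, if there is no defect in $[s,t+1]$, Lemma A2(i) gives equality. Otherwise the right-hand side is nonpositive.

We sum (9) over $M\le t<T$ and $n_0<n\le M$. Below, $\mathcal O(1)$ denotes terms bounded in $T$.

(ii) *The first sum in (9).* The event $H_s^j\in\mathcal F_s$ is independent of $\Delta_n^j(t)$. For fixed $n$, the $q$ epochs $t$ that share a value of $s$ contribute in expectation

$$q\bar\Delta_n\sum_j\mathbb P[H_s^j]\ge q\bar\Delta_n\Big(1-\sum_{\tau=s}^{s+q-1}\mathbb ED_\tau\Big),$$

by Lemma A2(i). The total is therefore at least

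$$\Big(T-q\sum_{\tau=0}^{T-1}\mathbb ED_\tau\Big)\sum_{n=n_0+1}^M\bar\Delta_n-\mathcal O(1).$$

(iii) *The second sum in (9).* The factor $D_\tau$ occurs only if $t\ge\tau-1$ and $n>k_t:=\max\{n_0,t-\tau-q\}$. For each $j$, its total coefficient is thus at most

$$K\sum_{t\ge\tau-1}\big(X_t^j-X_t^{j,[k_t]}\big).$$

Put $\tau':=\tau-1-d$, so that $D_\tau$ is $\mathcal F_{\tau'}$-measurable. We have

$$X_t^j-X_t^{j,[k_t]}\le\big(X_t^j-X_t^{j,[t-\tau']}\big)+\big(X_t^{j,[t-\tau']}-X_t^{j,[k_t]}\big)^+ .$$

The first bracket compares copies started at $\tau'$ from $X_{\tau'}^j$ and from $0$. By (4), its conditional means given $\mathcal F_{\tau'}$ sum over $t$ to at most $\Psi_d(X_{\tau'}^j)$.

The second bracket vanishes if $k_t\ge t-\tau'$. Otherwise it is independent of $\mathcal F_{\tau'}$ and has mean at most $\sum_{n>k_t}e^{-\alpha n}$. These bounds sum over $t$ to a number $\rho(n_0)$, which does not depend on $\tau$, $d$ or $I$ and tends to zero as $n_0\to\infty$.

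(iv) *Conclusion.* Fix $n_0$ so that $qK\big(\rho(n_0)+\sum_{n>n_0}e^{-\alpha n}\big)\le\delta/2$. This is possible because $\delta$ does not depend on $n_0$. By (8), Lemma A2(ii) and the last two steps, the expected cost over $T$ periods is at least

$$T\Big(G_{n_0}(p)+\sum_{n=n_0+1}^M\bar\Delta_n\Big)+\sum_{\tau=0}^{T-1}\mathbb E\Big[D_\tau\Big(\frac\delta2-K\sum_j\Psi_d(X^j_{\tau-1-d})\Big)\Big]-\mathcal O(1).$$

A shift of time permutes the laws of the $X^j$. Divide by $T$, let $T\to\infty$ and then $M\to\infty$, and use (7). With $\delta':=\delta/(2qK)$, we obtain

$$J_d\ge J(w)-K\sum_j\mathbb E\big(\Psi_d(X_0^j)-\delta'\big)^+ .$$

If $x\le md-3z_d$, splitting the sum in (4) at $k=2d$ gives

$$\Psi_d(x)\le md\Big[(d+1)d^{-9/2}+\sum_{i>d}e^{-m^2i/2}\Big],$$

which is below $\delta'$ for large $d$. For larger $x$ we use $\Psi_d(x)\le Cx^2$. □

## B Lower Bounds on the Value of Information: Analysis of Block Policies

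### B.1 Preliminaries

Let $w$ be a bracket word with positive rational density in $\mathcal P$, and let $B>d$ be a period of $w$. Let $w'\in\{0,1\}^B$ agree with $w$ in positions $0,\dots,d-1$.

For a set $\mathcal E$ of states, the policy $\pi_{\mathcal E}$ uses $w'$ in the block $[kB,(k+1)B)$ if $X_{kB}\in\mathcal E$, and uses $w$ otherwise. It belongs to $\Pi_d$. Let $\Gamma(x)$ be the change in total expected cost, starting from $x$, caused by using $w'$ instead of $w$ in the first block only.

**Lemma B1.** *There is a function $h$ with $0\le h(x)\le C_wx^2$, for a constant $C_w$, such that the expected cost of the first $k$ blocks under $\pi_{\mathcal E}$ is*

$$kBJ(w)+\sum_{i=0}^{k-1}\mathbb E\big[\Gamma(X_{iB})\mathbf 1\{X_{iB}\in\mathcal E\}\big]-\mathbb Eh(X_{kB}).$$

*Hence, if $\Gamma\le-g<0$ on $\mathcal E$, then $J_d\le J(w)-(g/B)\inf_{k\ge1}\mathbb P[X_{kB}\in\mathcal E]$.*

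*Proof.* Let $h_k(x)$ be the expected cost of $k$ blocks under $w$ from $x$. By (4), $h(x):=\lim_k[h_k(x)-h_k(0)]$ exists and has the stated bounds. Moreover, $h_{k+1}(0)-h_k(0)\to BJ(w)$.

Subtracting $h_k(0)$ from $h_{k+1}(x)=h_1(x)+\mathbb E_xh_k(X_B)$ and passing to the limit gives

$$h_1(x)+\mathbb E_xh(X_B)=BJ(w)+h(x).$$

Using $w'$ in the block raises the left-hand side by $\Gamma(x)$. Summing over blocks proves the lemma. □

We shall also force the increments $w_tA_t-S_t$ to take prescribed values. The value $0$ is possible in every period, and $+1$ in every open period. The value $-1$ is possible in every shut period, and in every period if $\lambda<1$. Each possible value has probability at least a positive constant depending only on $\lambda$ and $\mu$. If $\lambda=1$, the density is below $\mu$, so shut periods have frequency above $1-\mu$.

### B.2 Rejection Costs outside the Index Set

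**Proposition B1.** *Let $\nu>\nu_0$ and $\nu\notin\mathcal C$, and let $w$ be a bracket word of density $p=p(\nu)$. For all $d$ above a constant independent of $I$:*

*(i) if $I=\infty$, then $V_d\ge\exp(-\theta md-\mathcal O(z_d))$;*

*(ii) if $md+5z_d\le I<\infty$, then $J_d<J(w)$.*

*Proof.* Choose the phase so that $w_d=1$, and obtain $w'$ by shutting the gate in position $d$. Let

$$\mathcal E:=\{x:md+2z_d\le x\le I-2z_d\},\qquad n_1:=\lceil2\nu\rceil+2 .$$

For large $d$, Kolmogorov's inequality shows that, with probability at least $1/2$, we have $|W_k(k)+mk|\le z_d$ for all $k\le d$. On this event a queue started in $\mathcal E$ meets neither boundary, and $n_1<X_d<I-n_1$. If in addition $A_d=1$, shutting the gate lowers the queue by one at each of the next $n_1$ epochs.

On every sample path, shutting the gate costs $\nu\lambda$ and increases no term $c(X_t,u_t)$. Hence $\Gamma\le\nu\lambda-\lambda n_1/2\le-\lambda$ on $\mathcal E$. By Lemma B1, it remains to choose $B$ and bound $\mathbb P[X_{kB}\in\mathcal E]$.

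(i) Put $y:=md+2z_d$, and let $n=\mathcal O(d)$ be the least integer with $n\Lambda_p'(\theta)-\sqrt n-1\ge y$. Take a period $B=\mathcal O(d)$ with $B>d+n$. The last $n$ periods of each block then follow $w$, and $X_{kB}\ge W:=W_{kB}(n)$.

Under the law tilted by $e^{\theta W}$, the mean of $W$ is within $1$ of $n\Lambda_p'(\theta)$ and its variance is at most $n/2$. So $y\le W\le y+\mathcal O(\sqrt d)$ with tilted probability at least $1/2$. Undoing the tilt with (2) gives $\mathbb P[X_{kB}\ge y]\ge e^{-\theta y-\mathcal O(\sqrt d)}$. Since $J(w)=J_\infty$, the claim follows.

(ii) The set $\mathcal E$ is nonempty. Take $B$ so large that, after position $d$, forced increments can empty the queue from any state, raise it to a state in $\mathcal E$, and hold it there. Then $\mathbb P[X_{kB}\in\mathcal E]$ is bounded away from zero for $k\ge1$. □

### B.3 Rejection Costs in the Index Set

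**Proposition B2.** *Let $I=\infty$, $\nu\in\mathcal C$ and $\nu>\nu_0$. Then $V_d\ge\exp(-\alpha d-\mathcal O(d^{2/3}))$ for large $d$.*

*Proof.* We construct two nearly optimal words and let the observation choose between them. All constants are independent of $d$.

(i) *The two words.* The number $\nu\lambda$ is a one-sided derivative of $L$ at $p=p(\nu)>0$. Let $n:=d^2$. Among the closed intervals between consecutive fractions with denominators at most $n$, take the one that contains $p$ and extends from $p$ to that side.

On this interval $L_n$ is affine, with slope within $\varepsilon_n$ of $\nu\lambda$ by Proposition 1(i). By the standard properties of Farey fractions, the mediant $\tilde p=\tilde a/B$ of its endpoints is in lowest terms, with $n<B\le2n$ and $|\tilde p-p|\le1/n$. Therefore

$$G(\tilde p)\le J_\infty+2\varepsilon_{d^2}. \tag{10}$$

Choose $j$ with $\tilde a(d+1)+j+1\equiv0\pmod B$. Let $w$ and $w'$ be the bracket words of density $\tilde p$ with phases $j/B$ and $(j+1)/B$. They are shifts of each other, so $J(w)=J(w')=G(\tilde p)$. Within a block they differ only in positions $d$ and $d+1$, where $w$ reads $01$ and $w'$ reads $10$.

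(ii) *The function $\Gamma$.* Couple the two systems by using the same arrival variable $A$ at the displaced opening.

If $X_d\ge1$, the queue under $w'$ is larger by $A$ at epoch $d+1$, and the two queues agree from epoch $d+2$ on. The expected extra cost is $\lambda$.

If $X_d=0$, it is larger by $A(1-S_d)$ at epoch $d+1$, and is no larger from epoch $d+2$ on. The expected extra cost is at most $\lambda(1-\mu)$. Thus

$$\Gamma(x)=\lambda-\omega\,\mathbb P_x[X_d=0]\quad\text{for some }\omega\ge\lambda\mu .$$

Let $\varrho_d$ be the probability, under $w$, that $W_k(k)\ge0$ for all $k\le d$ and $W_d(d)=0$. On this event $X_d$ equals the initial state, whatever that is. By monotonicity, $\Gamma(x)-\Gamma(0)\ge\lambda\mu\varrho_d$ for all $x\ge1$.

Apply Lemma B1 with $\mathcal E$ the whole state space, so that the policy is $w'$. Then $X_{kB}$ increases in law to $X':=X_0^{[\infty]}$ under $w'$, and $\mathbb Eh(X_{kB})$ is bounded by (3). Since $J(w')=J(w)$, we get $\mathbb E\Gamma(X')=0$.

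Considering the most recent opening shows that $\mathbb P[X'\ge1]\ge\lambda(1-\mu)^{\lceil1/\tilde p\rceil}$. Hence, for a constant $c_2>0$,

$$\Gamma(0)=-\mathbb E[\Gamma(X')-\Gamma(0)]\le-c_2\varrho_d .$$

(iii) *The policy.* Take $\mathcal E=\{0\}$. By the coupling in (ii), the queue at block boundaries is stochastically no larger than under $w$.

For large $d$ we have $\Lambda_{\tilde p}(\theta_0)<0$. So, by (3), at any epoch the queue under $w$ is below a fixed constant with probability at least $1/2$. From there it can be forced to zero in a bounded number of periods. Thus $\mathbb P[X_{kB}=0]\ge c_3>0$. Lemma B1 and (10) now give

$$V_d\ge\frac{c_2c_3}{2d^2}\,\varrho_d-2\varepsilon_{d^2}. \tag{11}$$

(iv) *The probability $\varrho_d$.* Let $y:=\lceil d^{2/3}\rceil$. Choose an integer constant $c_4$ such that, for large $d$, any $c_4y$ consecutive periods of $w$ include $y$ in which the increment $+1$ is possible and $2y$ in which $-1$ is possible. We require that:

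- in the first $c_4y$ periods, the increments lie in $\{0,1\}$ and sum to $y$;
- in the next $d-2c_4y$ periods, the partial sums of the increments stay in $[-y,y]$;
- in the last $c_4y$ periods, the increments lie in $\{0,-1\}$ and bring the walk to $0$.

Such a path stays nonnegative and ends at zero. The first and last requirements have conditional probability at least $e^{-\mathcal O(y)}$.

For the middle requirement, tilt the increments with parameter $\theta_0$. Any $k\le d$ consecutive periods contain $kp+\mathcal O(1)$ openings, and $\Lambda_p'(\theta_0)=0$. The tilted partial sums therefore have bounded means and variances at most $d/2$. By Kolmogorov's inequality, they stay in $[-y,y]$ with probability tending to one. On this event the original law has density at least $e^{-\alpha d-\mathcal O(y)}$ with respect to the tilted one.

Hence $\varrho_d\ge e^{-\alpha d-\mathcal O(d^{2/3})}$. Since $\varepsilon_{d^2}$ is exponentially small in $d^2$, the claim follows from (11). □
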